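# Reduction of SISO Systems under Bounded Disturbances: An Adamyan–Arov–Krein Theorem with the Sharp Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study model reduction in the peak-to-peak gain for continuous-time single-input single-output (SISO) systems with an integrable impulse response. Let $e_r$ be the least error of a stable linear time-invariant model of order $r$. Let $\delta_r$ be the least peak error with which the free response can be predicted from $r$ continuous, possibly nonlinear, functionals of a past input bounded by one. We prove that $\delta_r\le e_r\le c_0\,r\log^6(r+2)\,\delta_r$ for all $r\ge1$, with an absolute constant $c_0$. The model has no extra states, and the factor does not depend on the order or the poles of the system. No factor below $2r+1$ is possible, even for linear functionals, so the power of $r$ is sharp. The model is obtained by a topological existence argument.

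**Index Terms.** Bounded disturbances, Hankel operators, model reduction, nonlinear widths, peak-to-peak gain, reachable sets.

## I. Introduction

A linear system should have a small model whenever its easily reachable states are hardly observable in all but a few directions. For signals of bounded energy this principle is an exact theorem. Both sets are ellipsoids, and the widths of one relative to the other are the Hankel singular values [6]. By the Adamyan–Arov–Krein (AAK) theorem [2], [3], each width is the Hankel-norm error of a stable model of the corresponding order.

Under disturbances bounded in amplitude, the relevant error is the peak-to-peak gain, and the two sets are no longer ellipsoids. Peregudin and Furtat [1] studied the easily reachable sets $\mathcal R_p$ and the hardly observable sets $\mathcal O_q$. They established dualities between ellipsoidal approximations of these sets and used them for control design. This raises the question of whether the sets themselves determine how many states a model needs.

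The classical theory does not answer it. The standard peak-to-peak error bounds [4] involve sums of Hankel singular values, and they can exceed the optimal error by an arbitrary factor. The $L^p$ versions of the AAK theorem [7], [8] concern frequency-domain norms. General inequalities between widths [14] produce operators of low rank, which need not be time-invariant systems.

This paper contributes the following results for SISO systems:

- the $r$-th nonlinear width of the Hankel operator on bounded inputs determines the optimal peak-to-peak error at the *same* order $r$, up to a factor $O(r\log^6 (r+2))$;
- the factor is at least $2r+1$, even for linear widths, and even if the model may have any larger order fixed in advance;
- a nonlinear or time-varying model with $r$ states, depending continuously on the input, can be replaced by a stable linear time-invariant model with $r$ states at the cost of the same factor $O(r\log^6 (r+2))$.

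Section II defines the widths, relates them to system norms, and gives the lower bound. Section III contains the main result. Section IV compares it with earlier work, Section V discusses its limits, and Section VI concludes. All proofs are in the Appendix.

### A. Notation

Signals are real and defined on $[0,\infty)$, and $\|\cdot\|_p$ is the norm of $L_p$. A *model of order $r$* is a function $g(t)=Ce^{At}B$, where the matrices are real and $A$ is stable and of size at most $r$. The Hankel operator of $h\in L_1$ is
$$(\Gamma_hw)(t)=\int_0^\infty h(t+s)w(s)\,ds .$$
Its norm on $L_2$ is denoted by $\|h\|_H$, so that $\|h\|_H\le\|h\|_1$. Its singular values are $\sigma_1(h)\ge\sigma_2(h)\ge\dots$. We write $a\lesssim b$ if $a$ is at most an absolute constant times $b$, and we put $\ell(r)=\log(r+2)$.

## II. Analysis: Widths, Reachable Sets and System Norms

### A. Preliminaries on Widths

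Consider the system $y=h*u$ with $h\in L_1$. Its peak-to-peak and impulse-to-integral gains both equal $\|h\|_1$. The optimal reduction error is therefore
$$e_r(h):=\inf\{\|h-g\|_1 \mid g\text{ is a model of order }r\}.$$

Let $\mathcal U$ be the unit ball of $L_\infty$. A past input $u(-s)=w(s)$ produces the free response $\Gamma_hw$. Following [10], define the nonlinear width
$$\delta_r(h):=\inf_{\mathcal E,\mathcal D}\ \sup_{w\in\mathcal U}\|\Gamma_hw-\mathcal D(\mathcal E(w))\|_\infty .$$
Here the encoder $\mathcal E:\mathcal U\to\mathbb R^r$ is norm-continuous, and the decoder $\mathcal D:\mathbb R^r\to L_\infty$ is arbitrary. Restricting both maps to be linear gives the approximation number $a_r(h)$. Neither definition asks for a state equation, time invariance or stability.

For a minimal realization $h(t)=Ce^{At}B$ we use the sets of [1]. The set $\mathcal R_p$ is the closure of the states reachable from zero with $\|u\|_p\le1$, and $\mathcal O_q=\{x\mid\|Ce^{At}x\|_q\le1\}$.

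**Proposition 1.** *Let $h\in L_1$.*

1. *We have $\delta_r\le a_r\le e_r$. Both $\delta_r$ and $e_r$ are $1$-Lipschitz on $L_1$. If $g$ is a model of order $n$, then $\delta_{r+n}(h-g)\le\delta_r(h)$.*
2. *Let $h$ have a finite minimal realization, and let $V$ be a subspace of the state space with $\dim V\le r$. If $\mathcal R_\infty\subset V+\gamma\mathcal O_\infty$ or $\mathcal R_1\subset V+\gamma\mathcal O_1$, then $\delta_r(h)\le\gamma$.*
3. *Let the system $\dot z=F(t,z,u)$, $\hat y=G(t,z,u)$, $z(0)=z_0\in\mathbb R^r$, have unique solutions for $u\in\mathcal U$, with each $z(T)$ continuous in $u$. If $\|h*u-\hat y\|_\infty\le\gamma$ for all $u\in\mathcal U$, then $\delta_r(h)\le\gamma$.*

### B. Widths and System Norms

A system of order $n$ satisfies $\|h\|_1\le2n\|h\|_H$, see [4], [5]. Up to logarithms, this inequality persists when the order is replaced by a small width.

**Proposition 2.** *For every $h\in L_1$ and $n\ge1$,*
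$$\|h\|_1\lesssim n\,\ell(n)^{5/2}\big(\delta_n(h)+\|h\|_H\big).$$

A small width also forces the later Hankel singular values to be small. This gives a model with some extra states.

**Proposition 3.** *Let $h$ have finite order and let $r\ge1$. There is a model $g$ of order $n\lesssim r\,\ell(r)^2$ such that*
$$\|h-g\|_H\lesssim \ell(r)^{1/2}\delta_r(h),\qquad \|h-g\|_1\lesssim r\,\ell(r)^5\delta_r(h).$$

### C. An Example with Many Time Scales

Consider the parallel connection of $n$ first-order lags,
$$h=\sum_{k=1}^nh_k,\qquad h_k(t)=\rho^{-k}\exp(-\rho^{-k}t),\qquad\rho\gg1. \tag{1}$$
One linear functional can summarize many of these lags, whereas one pole is active at only a few of their time scales.

**Theorem 1.** *For all integers $R\ge r\ge1$ and every $\eta>0$, some system of the form (1) satisfies*
$$e_R(h)>(2r+1-\eta)\,a_r(h).$$

## III. Synthesis: Models of the Prescribed Order

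**Problem 1.** *Find the smallest power of $r$ that bounds $e_r(h)/\delta_r(h)$ uniformly over $h\in L_1$.*

The main difficulty is to remove the extra states in Proposition 3. The next theorem does this without multiplying the peak-to-peak error by another power of the order.

**Theorem 2.** *Let $h\in L_1$ and $r\ge1$. Let $g$ be a model of order $n$, and put $N=n+r+1$. Then*
$$e_r(h)\lesssim\|h-g\|_1+N\log^3N\,\big(\delta_r(h)+\|h-g\|_H\big).$$

The poles are selected by applying the Borsuk–Ulam theorem to the all-pass filters $\Theta$ of degree at most $r$. Testing the system with $\Theta$ can cost a factor of order $r$, and so can reconstructing the error from the test. We avoid paying twice by testing with $\Theta W$, where $W$ is a positive real weight.

Suppose that the $j$-th time scale carries $n_j$ poles. Up to logarithms, reconstruction at this scale costs only $\sqrt{n_j}$. The weight amplifies this scale by the same factor, and it has notches that keep the amplification away from slower poles. The total cost is then governed by $\sum_j\sqrt{n_j}\sqrt{n_j}\lesssim N$.

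**Theorem 3 (Main result).** *There is an absolute constant $c_0$ such that, for every scalar $h\in L_1$ and every $r\ge1$,*
$$\delta_r(h)\le a_r(h)\le e_r(h)\le c_0\,r\log^6(r+2)\,\delta_r(h).$$

Theorems 1 and 3 settle Problem 1 up to logarithmic factors. The worst cases of both $e_r/\delta_r$ and $e_r/a_r$ grow as $r^{1+o(1)}$.

**Corollary 1.** *Under the hypotheses of part 2 or part 3 of Proposition 1, with $r\ge1$, we have $e_r(h)\le c_0\,r\log^6(r+2)\,\gamma$.*

## IV. Comparison with Known Results

### A. Comparison with Hankel singular value bounds

The classical lower bound is $\sigma_{r+1}\le e_r$. It cannot be reversed with a factor depending only on $r$. For $\rho\ge2$, the function (1) satisfies $h(t)\lesssim1/t$, so $\|h\|_H\lesssim1$ by Hilbert's inequality. On the other hand, the proof of Theorem 1 gives $e_r\ge n-3r-o(1)$ as $\rho\to\infty$.

The upper bounds of [4] contain the tail sum $\sum_{k>r}\sigma_k$. For the indicator function of $[0,1]$ this sum is infinite, although $e_r\le1$. Theorem 3 instead bounds $e_r$ on both sides by the same quantity.

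### B. Comparison with other width theorems

Fisher and Micchelli [9] applied Borsuk's theorem to spheres of Blaschke products. Baratchart and Seyfert [7] used these spheres to obtain exact AAK identities for frequency-domain $L^p$ norms with $p\ge2$; see also [8]. We borrow this device. In their setting, multiplication by an all-pass function is an isometry. In ours its norm can be of order $r$, which is the obstacle addressed by Theorem 2.

Shulman [15] compared ordinary widths with widths by invariant subspaces for group representations. The antipodal argument of Lemma 2 below follows [10]. The determinant estimates are in the spirit of Weyl-type eigenvalue inequalities [16]. Widely separated poles, as in (1), are the usual extremal configuration for the inequality of [5].

## V. Discussion

The exponent of the logarithm has not been optimized, and we do not know whether a logarithm is needed. The proof gives no efficient algorithm for the poles. It treats SISO systems only; in particular, Proposition 3 uses the self-adjointness of a scalar Hankel operator.

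Theorem 1 concerns widths. It does not construct a nonlinear differential equation that beats every linear model by the factor $2r+1$. We therefore do not claim that Corollary 1 is sharp for the models in part 3 of Proposition 1.

## VI. Conclusion

For SISO systems under bounded disturbances, any continuous compression of the past into $r$ numbers can be replaced by a stable linear time-invariant model with $r$ states. The worst-case loss in peak error is linear in $r$ up to logarithmic factors, whatever the order of the original system.

## Appendix: Proofs of Propositions and Theorems

### A. Auxiliary Lemmas

Let $U$ be the Laplace transform of a finite real measure $u$ on $[0,\infty)$. Write $\|U\|_{\mathcal A}$ for the total variation of $u$, $\|U\|_\infty$ for the $H_\infty$ norm, and $U*f$ for $u*f$. Put
$$(\mathcal T_Uf)(t)=\int f(t+s)\,u(ds),\qquad t\ge0 .$$
Then $\mathcal T_{UV}=\mathcal T_U\mathcal T_V$. The function $\mathcal T_Uf$ is the restriction to $t\ge0$ of the function with Fourier transform $\overline{U(i\omega)}\hat f(\omega)$. The norm of $\mathcal T_U$ is at most $\|U\|_{\mathcal A}$ with respect to $\|\cdot\|_1$, and at most $\|U\|_\infty$ with respect to $\|\cdot\|_2$ and $\|\cdot\|_H$. If $u\in L_2$, then also $\|\mathcal T_Uf\|_2\le\|u\|_2\|f\|_1$.

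We use two classical theorems.

- *Nehari* [13]: $\|f\|_H$ is the least value of $\|\hat z\|_\infty$ over distributions $z$ on $\mathbb R$ that equal $f$ on $(0,\infty)$.
- *AAK* [2], [3]: if $f$ has finite order, some model $g$ of order $N-1$ satisfies $\|f-g\|_H=\sigma_N(f)$.

Let $\Lambda$ be a finite multiset in $\operatorname{Re}\lambda>0$, closed under conjugation. Its elements are called *modes*, and their imaginary parts are called *frequencies*. Let $\mathcal K(\Lambda)$ consist of the real combinations of the functions $t^ke^{-\lambda t}$, with $k$ less than the multiplicity of $\lambda$. Put $\Theta_\Lambda(s)=\prod_\lambda(s-\lambda)/(s+\bar\lambda)$. For $\Theta=\pm\Theta_\Lambda$ we also denote this space by $\mathcal K_\Theta$.

On $L_2$, convolution with $\Theta$ is an isometry with adjoint $\mathcal T_\Theta$, and the orthogonal complement of its range is $\mathcal K_\Theta$. By continuity, on $L_1$ we have
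$$\mathcal T_\Theta(\Theta*f)=f,\qquad f-\Theta*\mathcal T_\Theta f\in\mathcal K_\Theta,\qquad\ker\mathcal T_\Theta=\mathcal K_\Theta. \tag{2}$$
Moreover,
$$|\Theta'(i\omega)|=\sum_\lambda\frac{2\operatorname{Re}\lambda}{(\operatorname{Re}\lambda)^2+(\omega-\operatorname{Im}\lambda)^2}, \tag{3}$$
and each term has integral $2\pi$.

Let $\tau_\Lambda$ be the sum of the squares of an orthonormal basis of $\mathcal K(\Lambda)$. For a given $\rho>1$, the *level* of a mode $\lambda$ is $\log_\rho(1/\operatorname{Re}\lambda)$.

**Lemma 1.** *Let $|\Lambda|\le N$.*

*(i) For $f\in\mathcal K(\Lambda)$ we have $|f(2t)|\le\|f\|_H\tau_\Lambda(t)\le N\|f\|_H/t$ and $\|f\|_1\le2N\|f\|_H$. Hence $\|U\|_{\mathcal A}\le(2N+1)\|U\|_\infty$ for every stable proper rational $U$ of degree at most $N$.*

*(ii) Let $-\infty\le x<y\le\infty$. If no mode has level in $(x-1,y+1)$, then $\int_{\rho^x}^{\rho^y}\tau_\Lambda\le3N^2/\rho$.*

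*Proof.* Write an orthonormal basis as a row $v(t)=Ce^{At}$. Then $A+A^\top+C^\top C=0$ and $\Theta_\Lambda=1-C(sI-A)^{-1}C^\top$. It follows that
$$\tau_\Lambda'=-(Ce^{At}C^\top)^2,\qquad\tau_\Lambda(0)=2\sum_\lambda\operatorname{Re}\lambda,\qquad\int_0^\infty\tau_\Lambda=|\Lambda| .$$
In particular, $\tau_\Lambda$ is nonincreasing, so $\tau_\Lambda(t)\le N/t$. Also $f(t+s)=v(t)Mv(s)^\top$ for a matrix $M$ with $\|M\|=\|f\|_H$. This proves (i).

If all modes have $\operatorname{Re}\lambda\ge\beta$, then Plancherel's theorem and (3) give
$$\int_0^\infty t\,\tau_\Lambda(t)\,dt=\frac1{4\pi}\int|\Theta_\Lambda'(i\omega)|^2d\omega\le N^2/\beta .$$
For (ii), split $\Lambda$ into the modes $\Lambda_-$ of level at most $x-1$ and the modes $\Lambda_+$ of level at least $y+1$. The bounds above give
$$\int_0^{\rho^x}\tau_{\Lambda_-}\ge|\Lambda_-|-N^2/\rho,\qquad\int_{\rho^y}^\infty\tau_{\Lambda_+}\ge|\Lambda_+|-2N/\rho .$$
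Since $\tau_\Lambda\ge\tau_{\Lambda_\pm}$ and $\int\tau_\Lambda=|\Lambda_-|+|\Lambda_+|$, the claim follows. ∎

**Lemma 2.** *Let $p\mapsto y_p$ be an odd continuous map from the sphere $S^r$ to $L_1$. Suppose that each $y_p$ has the form $\mathcal T_Uh$ with $\|U\|_{\mathcal A}\le M$. Then $\min_p\|y_p\|_1\le M\delta_r(h)$.*

*Proof.* Let $\mu<\min_p\|y_p\|_1$. Combine finitely many functions $\operatorname{sign}y_q$ by a partition of unity. This gives a continuous map $p\mapsto w_p\in\mathcal U$ with $\int y_pw_p>\mu$. Replacing $w_p$ by $(w_p-w_{-p})/2$ makes the map odd and preserves the inequality. Since $\int y_pw_p=\int\Gamma_hw_p\,du$, we have $\|\Gamma_hw_p\|_\infty>\mu/M$.

For any encoder, the Borsuk–Ulam theorem gives $p$ with $\mathcal E(w_p)=\mathcal E(-w_p)$. Every decoder errs by more than $\mu/M$ on one of these two inputs. ∎

**Lemma 3.** *There is an odd map $p\mapsto\Theta_p$ from $S^r$ to the functions $\pm\Theta_\Lambda$ with $|\Lambda|\le r$ that is continuous for locally uniform convergence in $\operatorname{Re}s>0$. For each $f\in L_1$, the map $p\mapsto\mathcal T_{\Theta_p}f$ is continuous into $L_1$.*

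*Proof.* Regard $p$ as a real polynomial of degree at most $r$. Let $p^+$ be the unique real polynomial that has no zeros in $\operatorname{Re}s>0$ and satisfies $|p^+(i\omega)|=|p(i\omega)|$ and $p^+(1)>0$. By compactness, Hurwitz's theorem and uniqueness, $p^+$ depends continuously on $p$. Put $\Theta_p=p/p^+$.

The last claim holds for $f=e^{-\lambda t}$ with $\lambda>0$, since then $\mathcal T_{\Theta_p}f=\Theta_p(\lambda)f$. These functions span a dense subspace of $L_1$, and $\|\Theta_p\|_{\mathcal A}\le2r+1$. ∎

**Lemma 4.** *(i) An $N\times N$ matrix with $|\det|\ge\lambda^N$ and norm at most $K\lambda$ has at least $N/\log_2(2K)$ singular values above $\lambda/2$.*

*(ii) Every $N$-dimensional subspace of an $L_1$-space has a Euclidean norm $|\cdot|$ with $\|x\|_1\le|x|\le\sqrt N\|x\|_1$ and the following property. Each $k$-dimensional subspace contains a subspace of dimension $\lfloor ck^2/N\rfloor$ on which $\|x\|_1\ge c\sqrt{k/N}\,|x|$. Here $c>0$ is absolute. For $\ell_1^N$ one may take $\sqrt N$ times the usual Euclidean norm.*

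*Proof.* If exactly $k$ singular values exceed $\lambda/2$, then $\lambda^N\le(K\lambda)^k(\lambda/2)^{N-k}$. This gives (i).

For (ii), Lewis's theorem [11] embeds the subspace isometrically into $L_1$ of a probability measure so that the squares of an $L_2$-orthonormal basis sum to $N$. Let $|\cdot|$ be this $L_2$ norm. Then $\|x\|_\infty\le\sqrt N|x|$, and the two norm inequalities follow.

For a $k$-dimensional subspace, the sum $S$ of the squares of an orthonormal basis satisfies $S\le N$ and $\int S=k$. Hence $\int\sqrt S\ge k/\sqrt N$. The mean $m$ of $\|x\|_1$ over the Euclidean unit sphere of this subspace therefore satisfies $m\gtrsim\sqrt{k/N}$.

The Dvoretzky–Milman theorem [12] states that a norm on $\mathbb R^k$ that is dominated by $|\cdot|$ and has mean $m$ is at least $m|x|/2$ on some subspace of dimension $\lfloor c'km^2\rfloor$, with $c'>0$ absolute. This gives (ii). ∎

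### B. Proofs for Section II – Analysis

**Proof of Proposition 1.** For part 1, note that $\Gamma_f$ has norm $\|f\|_1$ on $L_\infty$. Also, the Hankel operator of a model factors linearly through its state, and this state can be appended to any encoder.

In the first case of part 2, a partition of unity gives a continuous map $\mathcal R_\infty\to V$ that moves each point by at most $\gamma+\eta$ in the norm with unit ball $\mathcal O_\infty$. Here $\eta>0$ is arbitrary. Apply this map to the state produced by $w$, and decode by the free response.

For the second case we use the following fact:
$$\sup_{t\ge0}\operatorname{dist}_{L_1}\big(h(t+\cdot),\operatorname{span}(v_1,\dots,v_r)\big)\le\gamma\ \Longrightarrow\ a_r(h)\le\gamma. \tag{4}$$
To prove it, choose bounded piecewise constant functions $c_i(t)$ with $\|h(t+\cdot)-\sum c_i(t)v_i\|_1\le\gamma+\eta$. Then take $\mathcal E_i(w)=\int v_iw$ and $\mathcal D(x)=\sum x_ic_i$. Since $e^{At}B\in\mathcal R_1$, statement (4) applies to the free responses from $V$.

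For part 3, let $\mathcal E(w)=z(T)$ under the input $u(t)=w(T-t)$. Let $\mathcal D$ be the output after time $T$ under zero input. The error is at most $\gamma+\int_T^\infty|h|$, and we let $T\to\infty$. ∎

**Proof of Proposition 2.** Let $N=\lceil c_1n\,\ell(n)^2\rceil$, where $c_1$ is a large absolute constant. Normalize $\|h\|_1=N+2$ and put $\sigma=\|h\|_H$. It suffices to prove
$$\delta_n(h)+\sigma\gtrsim(\log N)^{-1/2}. \tag{5}$$

Choose $0<x_1<\dots<x_{N+1}$ so that $|h|$ has integral $1$ on each $I_i=[x_i,x_{i+1})$. Let $\theta_i$ be independent and uniform on $[0,x_i/2]$.

Fix $t>0$. The event $t\in I_k-\theta_k$ is possible only if $I_k$ meets $[t,2t]$. At most two such intervals are not contained in $[t,2t]$. For each of the others the probability is at most $2|I_k|/t$. So the expected number of shifted intervals containing $t$ is at most $4$.

Let $G_i$ be the set of $x\in I_i$ for which $x-\theta_i$ lies in fewer than $16$ of the intervals $I_k-\theta_k$ with $k<i$. Put
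$$v_i(t)=(\mathbf 1_{G_i}\operatorname{sign}h)(t+\theta_i),\qquad M_{ik}=(\Gamma_hv_i)(\theta_k).$$
Then $\sum_i|v_i|\le16$ and $|M_{ik}|\le N+2$. The diagonal entry $M_{ii}=\int_{G_i}|h|$ lies in $[0,1]$, and by Markov's inequality its mean is at least $3/4$. Hence, with probability at least $1/3$, at least $N/4$ indices satisfy $M_{ii}\ge1/2$.

For $i<k$ the function $v_i$ is independent of $\theta_k$. Therefore
$$\mathbb E M_{ik}^2\le\frac2{x_k}\,\mathbb E\|\Gamma_hv_i\|_2^2\le\frac{2\sigma^2|I_i|}{x_k},\qquad\mathbb E\sum_{i<k}M_{ik}^2\le2N\sigma^2 .$$
Fix an outcome with at least $N/4$ diagonal entries $\ge1/2$ and with $\sum_{i<k}M_{ik}^2\le8N\sigma^2$. Restrict $M$ to these indices.

By Lemma 4(i), the lower triangular part of $M$, including the diagonal, has $2k$ singular values above $1/4$ for some $k\gtrsim N/\log N$. The $(k+1)$-st singular value of the remaining part is at most $\sigma\sqrt{8N/k}$. If this number exceeds $1/8$, then (5) holds.

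Otherwise $M$ has $k$ singular values of at least $1/8$. Apply Lemma 4(ii) to the span of the corresponding left singular vectors, and pull the resulting subspace back by $M$. For large $c_1$ we obtain an $(n+1)$-dimensional subspace on which $\|Mx\|_1\gtrsim\|x\|_1/\sqrt{\log N}$.

For $U(s)=\sum_k x_ke^{-\theta_ks}$, where $x_k$ now denotes the coordinates of $x$, we have $\|U\|_{\mathcal A}\le\|x\|_1$ and $\|\mathcal T_Uh\|_1\ge\|Mx\|_1/16$. Lemma 2 gives (5). ∎

**Proof of Proposition 3.** Write $\delta=\delta_r(h)$ and $\ell=\ell(r)$. By Lemmas 2 and 3, some $\Theta=\Theta_p$ satisfies $\|\mathcal T_\Theta h\|_1\le(2r+1)\delta$. Put $f=\Theta*\mathcal T_\Theta h$. By (2), $h-f$ is a model of order $r$. Thus
$$\|f\|_1\le(2r+1)^2\delta,\qquad\delta_{2r}(f)\le\delta .$$
If $\delta=0$, we are done, so we normalize $\delta=1$.

Let $N=\lceil c_1r\ell^2\rceil$ with $c_1$ large, and put $\lambda=\sigma_N(f)$. We claim that $\lambda\lesssim\ell^{1/2}$, and we may assume $\lambda\ge1$.

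The operator $\Gamma_f$ is self-adjoint. Let $V\subset L_1$ be spanned by $N$ eigenfunctions whose eigenvalues have modulus at least $\lambda$. The restriction of $\Gamma_f$ to $V$ has $|\det|\ge\lambda^N$. In the Euclidean norm of Lemma 4(ii), its norm is at most $\sqrt N\|f\|_1\le N^3\lambda$. So it has $k\gtrsim N/\log N$ singular values above $\lambda/2$ in that norm.

As in the preceding proof, we obtain a subspace of dimension $2r+1$ on which $\|\Gamma_fu\|_1\gtrsim\lambda\ell^{-1/2}\|u\|_1$. Lemma 2 and $\delta_{2r}(f)\le1$ prove the claim.

Add the AAK approximant of $f$ to $h-f$. This gives a model $g$ of order $N+r$ with $\|h-g\|_H\lesssim\ell^{1/2}$ and $\delta_{N+2r}(h-g)\le1$. Proposition 2 now yields $\|h-g\|_1\lesssim r\ell^5$. ∎

**Proof of Theorem 1.** Take $n=(2r+1)m$ in (1), and let $\rho\to\infty$ with $m$ fixed. Put $H_j=\sum_{k>j}h_k$ for $0\le j\le n$.

We have $h(t+\cdot)=\sum_k\exp(-\rho^{-k}t)h_k$. Uniformly in $t$, this function lies within $1+o(1)$ of some $H_j$ in $L_1$. Each $H_j$ lies within $m$ of one of $H_m,H_{3m},\dots,H_{(2r-1)m}$ or of $H_n=0$. By (4),
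$$a_r(h)\le m+1+o(1).$$

Let $g$ be a model of order $R$. If $\|g\|_1>2n$, then $\|h-g\|_1\ge n$. Otherwise Lemma 1 shows that $g$ has mass at most $12nR^2/\rho$ on $[2\rho^{k-1/2},2\rho^{k+1/2}]$ for all but at most $3R$ values of $k$. The function $h\ge h_k$ has mass at least $1-o(1)$ on this interval. Hence
$$e_R(h)\ge n-3R-o(1).$$
Choosing $m$ large and then $\rho$ large proves the claim. ∎

### C. Proof of Theorem 2 of Section III – Removal of the Extra States

Let $\rho$ be a power of two in $[N^\kappa,2N^\kappa]$, where $\kappa$ is a large absolute constant. Put $t_j=\rho^j$.

The symbol $\varepsilon$ denotes any nonnegative quantity bounded by $N^{c_2}\rho^{-c_3}$, where $c_2,c_3>0$ are absolute. These constants, and those in $\lesssim$ and $N^{O(1)}$, do not depend on $\kappa$ until the last line of the proof. Thus $\varepsilon$ absorbs fixed powers of $N$ and of $\log\rho$, and it is small when $\kappa$ is large.

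Fix a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define the time windows
$$\varphi_j(t)=\chi(t/t_{j+1})-\chi(t/t_j),\qquad\psi_j=\varphi_{j-1}+\varphi_j+\varphi_{j+1}.$$
The $\varphi_j$ sum to $1$ on $(0,\infty)$, and $\varphi_j$ is supported in $[t_j,2t_{j+1}]$. The window $\psi_j$ is supported in $[t_{j-1},2t_{j+2}]$ and equals $1$ on $[t_j,t_{j+2}]$. Each window is a sum of $O(\log\rho)$ dilates of one smooth bump, so
$$\|\hat\varphi_j\|_1+\|\hat\psi_j\|_1\lesssim\log\rho. \tag{6}$$

Let $\Lambda_g$ be the modes of $g$. Let $\Lambda_j$ consist of those with level in $(j-2,j+2)$, and let $\Omega_j$ be the set of their frequencies. Put $J=\{j\in\mathbb Z\mid\Lambda_j\ne\emptyset\}$, so that $|J|\le\sum_j|\Omega_j|\le4N$. For $j\in J$ define
$$E_j=\{\omega\mid\operatorname{dist}(\omega,\Omega_j)\le1/t_{j-3}\},\qquad Q_j(f)=\sup_{\omega\in E_j}|\widehat{\psi_jf}(\omega)|,$$
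and put $Q=\sum_{j\in J}Q_j$. These seminorms depend only on $g$ and $\rho$. From $\sum_j\psi_j\le3$, Nehari's theorem and (6), we get
$$Q(f)\le3\|f\|_1,\qquad Q_j(f)\lesssim\log\rho\,\|f\|_H. \tag{7}$$

Let $\Theta$ be a real stable all-pass function of degree at most $r$. Let $\Lambda$ be the multiset sum of $\Lambda_g$ and the zeros of $\Theta$. Let $n_j=n_j(\Theta)$ count the modes of $\Lambda$ with level in $(j-5,j+5)$, so that $\sum_jn_j\le10N$.

Call a real stable proper rational function $W$ *admissible for $\Theta$* if $\|W\|_{\mathcal A}\le50N^2$, if $\operatorname{Re}W\ge1$ on $\operatorname{Re}s\ge0$, and if
$$\operatorname{Re}W(1/t_{j+4}+i\omega)\ge\sqrt{n_j}/16\qquad(j\in J,\ \omega\in E_j). \tag{8}$$
The admissible functions form a convex set.

We also need the notch filter
$$D_a(s)=\prod_{\Theta(\lambda)=0}\frac{s-i\operatorname{Im}\lambda}{s-i\operatorname{Im}\lambda+a},\qquad a>0 .$$
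On the imaginary axis, $|D_a|\le1$ and
$$|1-D_a(i\omega)|\le\sum_\lambda\frac a{|a+i(\omega-\operatorname{Im}\lambda)|}. \tag{9}$$
So the impulse response of $1-D_a$ has $L_2$ norm at most $N\sqrt a$.

Next, $|D_a(i\omega)|\le|\omega-\operatorname{Im}\lambda|/a$ for each zero $\lambda$. By (3), the function $|\Theta'||D_a|+|D_a'|$ is therefore at most $2N/a$ on the axis, and its integral is at most $3\pi N$. Plancherel's theorem and the Cauchy–Schwarz inequality now give, for the inverse Fourier transforms of both $\Theta D_a$ and $\Theta\overline{D_a}$,
$$\text{mass outside }[-T,T]\ \lesssim\ N/\sqrt{aT}. \tag{10}$$

**Lemma 5 (Construction of the weight).** *Each $\Theta$ has an admissible weight $W$, depending only on its zeros, such that for all $\xi\in L_1$*
$$\|\Theta W\|_{\mathcal A}\lesssim N\log\rho,\qquad Q(\mathcal T_{\Theta W}\xi)\lesssim N\log\rho\,\|\xi\|_H+\varepsilon\|\xi\|_1 .$$

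*Proof. Step 1: choice of the notches.* Fix $j\in J$, and put $\alpha=1/t_{j-3}$ and $\beta=1/t_{j+6}$. Consider the frequencies of $\Lambda$ within $2\rho^2\alpha$ of $\Omega_j$. Select the smallest of them in each half-open cell of the grid $\beta\mathbb Z$ that contains any. Let $F_j$ consist of the selected frequencies and their negatives, so that $|F_j|\le N$.

Let $\nu(k)\le N$ count the cells of the grid $\rho^{-k}\mathbb Z$ that contain a frequency of $\Lambda$. The grids are nested, so $\nu$ is nondecreasing. The selected frequencies lie in at most $5|\Omega_j|$ cells of the grid with $k=j-5$. Every other occupied cell of that grid contains an occupied cell of the grid with $k=j+6$. Therefore
$$|F_j|\le2\big(5|\Omega_j|+\nu(j+6)-\nu(j-5)\big),\qquad\sum_{j\in J}|F_j|\lesssim N. \tag{11}$$

*Step 2: the weight.* Define
$$Y_j=\sum_{\omega\in\Omega_j}\frac{\alpha}{s-i\omega+\alpha},\qquad Z_j=\sum_{\omega\in F_j}\frac{\rho\beta}{s-i\omega+\beta},\qquad\Psi_j=\frac1{1+Y_j^{-1}+Z_j},$$
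and
$$W=1+\sum_{j\in J}\sqrt{n_j}\,\Psi_j .$$
The function $\Psi_j$ is real, strictly proper, and of degree at most $|\Omega_j|+|F_j|\le2N$. For $\operatorname{Re}s>-\beta$, both $Y_j$ and $Z_j$ have positive real part, so $|\Psi_j|\le1$ and $\operatorname{Re}\Psi_j\ge0$ there.

Let $k_j$ be the impulse response of $\Psi_j$. Lemma 1(i), applied to $\Psi_j(s-\beta/2)$, gives
$$\|k_j\|_1\le4N+1,\qquad\int_0^\infty t|k_j(t)|\,dt\lesssim Nt_{j+6}. \tag{12}$$
At the points in (8) we have $\operatorname{Re}Y_j\ge2/5$ and $|Z_j|\le N/\rho\le1/2$. Hence $\operatorname{Re}\Psi_j\ge1/16$ at these points, and $W$ is admissible.

If $\operatorname{dist}(\omega,\Omega_j)\ge\rho^2\alpha$, then $|Y_j(i\omega)|\le N/\rho^2$ and $|Z_j(i\omega)|\le N\rho$. So $|\Psi_j|\le2|Y_j|$ there. Using $|\Psi_j|\le1$ elsewhere, we obtain
$$\|k_j\|_2^2\lesssim N^2/t_{j-5}. \tag{13}$$
Moreover,
$$|\Psi_j(i\omega)|\le\varepsilon\quad\text{if $\omega$ is within $\beta$ of a frequency of }\Lambda. \tag{14}$$
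Indeed, either $\operatorname{dist}(\omega,\Omega_j)\ge\rho^2\alpha$, or $\omega$ is within $2\beta$ of $F_j$. In the latter case $\operatorname{Re}Z_j(i\omega)\ge\rho/5$.

*Step 3: the norm of $\Theta W$.* Let $\mu$ be the impulse response of $\Theta\Psi_j$. By (13), its mass on $[0,t_{j-6}]$ is at most $\varepsilon$.

For large times, take $D=D_a$ with $a=1/t_{j+7}$. By (9) and (14), $\|\Psi_j(1-D)\|_\infty\le\varepsilon$. Lemma 1(i) then gives $\|\Theta\Psi_j(1-D)\|_{\mathcal A}\le\varepsilon$. By (10) and (12), the impulse response of $\Theta D\Psi_j$ has mass at most $\varepsilon$ beyond $2t_{j+8}$. So the same holds for $\mu$.

For intermediate times we use the classical Bernstein–Zygmund dyadic estimate. Since $|\hat\mu|\le1$,
$$\Big(\int_T^{2T}|\mu|\Big)^2\lesssim T\int|\hat\mu(\omega+1/T)-\hat\mu(\omega)|^2d\omega\lesssim\int\big(|\Psi_j'|+|\Theta'||\Psi_j|\big)(i\omega)\,d\omega .$$
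The real and imaginary parts of $\Psi_j(i\omega)$ take each value at most $2\deg\Psi_j$ times. Hence $\int|\Psi_j'|\lesssim\deg\Psi_j$.

Expand the other term by (3). A zero of $\Theta$ of level at most $j-6$ contributes at most $\varepsilon$, by (13) and Cauchy–Schwarz. A zero of level at least $j+7$ contributes at most $\varepsilon$ by (14), because its kernel in (3) has mass at most $4/\rho$ at distances above $\beta$. Every other zero contributes at most $2\pi$.

Let $m_j$ be $|\Omega_j|+|F_j|$ plus the number of these other zeros. By (11), $\sum_jm_j\lesssim N$. The intermediate times are covered by $O(\log\rho)$ dyadic intervals, so $\|\Theta\Psi_j\|_{\mathcal A}\lesssim\sqrt{m_j}\log\rho$. Consequently,
$$\|\Theta W\|_{\mathcal A}\lesssim N+\log\rho\sum_{j\in J}\sqrt{n_jm_j}\lesssim N\log\rho .$$

*Step 4: the bound on $Q$.* Put $\zeta=\mathcal T_\Theta\xi$. We estimate $Q_i(\mathcal T_{\Psi_j}\zeta)$ in three cases.

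- If $i\le j-8$, then $\psi_i$ is supported in $[0,2t_{j-6}]$. By (13), the value is at most $\varepsilon\|\xi\|_1$.
- If $i\ge j+9$, then $\psi_i$ has Lipschitz constant $\lesssim1/t_{j+8}$. By (12), the Fourier transform of $\psi_i\mathcal T_{\Psi_j}\zeta$ differs from $\overline{\Psi_j}\,\widehat{\psi_i\zeta}$ by at most $\varepsilon\|\xi\|_1$. By (14), $|\Psi_j|\le\varepsilon$ on $E_i$. So the value is again at most $\varepsilon\|\xi\|_1$.
- For the remaining $16$ indices, (7) gives the bound $\lesssim\log\rho\,\|\xi\|_H$.

Finally, $Q(\zeta)\lesssim N\log\rho\,\|\xi\|_H$ by (7), and $\sum_j\sqrt{n_j}\le10N$. Summing these estimates proves the lemma. ∎

**Lemma 6 (Reconstruction).** *If $W$ is admissible for $\Theta$, then*
$$\operatorname{dist}_{L_1}(g,\mathcal K_\Theta)\lesssim\log^2\rho\;Q(\mathcal T_{\Theta W}g).$$

*Proof.* Denote the distance by $d$. Put $f=\mathcal T_\Theta g$ and $y=\mathcal T_Wf$. Both functions lie in $\mathcal K(\Lambda_g)$. Since $\mathcal T_\Theta$ annihilates $\mathcal K_\Theta$, both have $L_1$ norm at most $N^{O(1)}d$.

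Put $f_j=\varphi_jf$. The integers outside $J$ form at most $N+1$ runs. Applying Lemma 1 to each run gives
$$\Big\|f-\sum_{j\in J}f_j\Big\|_1\le\varepsilon d. \tag{15}$$
Lemma 1(i) also gives
$$\|y\|_{L_2[T,\infty)}\le N^{O(1)}d/\sqrt T. \tag{16}$$

*Step 1: division by the weight.* Fix $j\in J$ and put $G=(1-\Theta_{\Lambda_j})/W$. This function is stable and proper, with $\|G\|_\infty\le2$. On the support of $\varphi_j$ we make three replacements, each with $L_1$ error at most $\varepsilon d$.

First, replace $f$ by $\mathcal T_Gy$. The difference is $\mathcal T_{\Theta_{\Lambda_j}}f$. It has no mode with level in $(j-2,j+2)$, so Lemma 1 applies.

Second, replace $\mathcal T_Gy$ by $\mathcal T_G(\psi_jy)$. Only the values of $y$ on $[t_j,\infty)$ matter, and there $y-\psi_jy$ vanishes up to time $t_{j+2}$. By (16), the error is at most $N^{O(1)}d\sqrt{t_{j+1}/t_{j+2}}$.

Third, put $a=1/t_{j+4}$ and $G_a(s)=G(s+a)$, and replace $\mathcal T_G(\psi_jy)$ by $\mathcal T_{G_a}(\psi_jy)$. We have
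$$\mathcal T_G(\psi_jy)=e^{-at}\,\mathcal T_{G_a}(e^{at}\psi_jy),$$
and $|e^{\pm at}-1|\lesssim\rho^{-2}$ on $[0,2t_{j+2}]$. By (16), the error is at most $N^{O(1)}\rho^{-2}d\sqrt{t_{j+1}/t_{j-1}}\le\varepsilon d$.

For $\omega\in E_j$, condition (8) gives $|G(a+i\omega)|\le32/\sqrt{n_j}$. For $\omega\notin E_j$,
$$|G(a+i\omega)|\le\sum_{\lambda\in\Lambda_j}\frac{2\operatorname{Re}\lambda}{|\omega-\operatorname{Im}\lambda|}\le\frac{2N}\rho .$$
Together with (6), these estimates show that
$$\eta_j:=\|\hat f_j\|_\infty\lesssim\frac{\log\rho}{\sqrt{n_j}}\,Q_j(y)+\varepsilon d. \tag{17}$$

*Step 2: inversion of the all-pass filter.* For $j\in J$ put
$$z_j=\mathcal T_D(\Theta*f_j),\qquad D=D_{1/t_{j+2}} .$$
This is the restriction of the function with Fourier transform $\overline D\Theta\hat f_j$. Hence $\|z_j\|_H\le\eta_j$.

By (10), $z_j$ has mass at most $\varepsilon d$ beyond $2t_{j+3}$. On $[0,t_j]$ it equals $-\mathcal T_{1-D}(\Theta*f_j)$, whose mass there is at most $\varepsilon d$ by (9). Thus $z_j$ has mass at most $\varepsilon d$ outside $P_j=[t_j,2t_{j+3}]$.

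By (2), $\mathcal T_\Theta z_j=f_j-\mathcal T_{1-D}f_j$. The last term is supported in $[0,2t_{j+1}]$, so (9) bounds its $L_1$ norm by $\varepsilon d$. Define
$$z=\sum_{j\in J}z_j+\Theta*\Big(f-\sum_{j\in J}\mathcal T_\Theta z_j\Big).$$
By (15), the last term has $L_1$ norm at most $\varepsilon d$. We have $\mathcal T_\Theta z=f$, so $z-g\in\mathcal K_\Theta$. Therefore
$$z\in\mathcal K(\Lambda),\qquad d\le\|z\|_1\le N^{O(1)}d .$$

*Step 3: the rank at one time scale.* For $T=1.4^k$ with $k\in\mathbb Z$, let $H_T$ be the operator on $L_2[T,2T]$ with kernel $z(t+s)$. By Cauchy–Schwarz, its Hilbert–Schmidt norm satisfies
$$\int_{2.5T}^{3.5T}|z|\le\sqrt2\,\|H_T\|_{HS}.$$
These intervals of integration tile $(0,\infty)$.

Let $J_T$ be the set of $j\in J$ for which $P_j$ meets $[2T,4T]$. Each $j$ belongs to $O(\log\rho)$ of these sets. The intervals with $J_T=\emptyset$ together carry mass at most $\varepsilon d$. For the others, Step 2 gives
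$$\|H_T\|\le\sum_{j\in J_T}\eta_j+\varepsilon d .$$

Choose $j\in J_T$ with the smallest $n_j$. Then $[T,2T]\subset[t_{j-1},t_{j+4}]$. Let $\Lambda'$ be $\Lambda$ without the $n_j$ modes of level in $(j-5,j+5)$. Lemma 1(ii) gives $\int_T^{2T}\tau_{\Lambda'}\le\varepsilon$.

The range of $\Gamma_z$ lies in $\mathcal K(\Lambda)$, which is the orthogonal sum of $\mathcal K(\Lambda')$ and a space of dimension $n_j$. So $H_T$ is within $\varepsilon d$, in Hilbert–Schmidt norm, of an operator of rank at most $n_j$. By the choice of $j$,
$$\|H_T\|_{HS}\le\sum_{i\in J_T}\sqrt{n_i}\,\eta_i+\varepsilon d .$$
Summing over $T$ and using (17), we obtain
$$d\le\|z\|_1\lesssim\log^2\rho\;Q(y)+\varepsilon d .$$
For large $\kappa$, the last term is absorbed by the left-hand side. ∎

**Proof of Theorem 2.** Put $\xi=h-g$. Let $W_q$ be the weight of Lemma 5 for $\Theta_q$. Then $W_{-q}=W_q$, so $q\mapsto\Theta_qW_q$ is odd. It need not be continuous, so we average it.

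Fix $\eta>0$. Take a finite partition of unity $\{\pi_i\}$ on $S^r$ subordinate to balls of radius $\eta$ with centers $q_i$. Put
$$\tilde y_p=\sum_i\pi_i(p)\,\mathcal T_{\Theta_{q_i}W_{q_i}}h,\qquad y_p=\tfrac12(\tilde y_p-\tilde y_{-p}).$$
The map $p\mapsto y_p$ is odd and continuous. Each $y_p$ is a finite convex combination $\sum_qc_q\mathcal T_{\Theta_qW_q}h$ over points $q$ within $\eta$ of $p$.

By Lemmas 2 and 5, some $p=p(\eta)$ satisfies $\|y_p\|_1\lesssim N\log\rho\,\delta_r(h)$. For this $p$, estimate (7) and Lemma 5 give
$$Q\Big(\sum_qc_q\mathcal T_{\Theta_qW_q}g\Big)\lesssim N\log\rho\,\big(\delta_r(h)+\|\xi\|_H\big)+\varepsilon\|\xi\|_1. \tag{18}$$

Let $\eta\to0$ along a sequence for which $p(\eta)\to p_*$, and put $\Theta=\Theta_{p_*}$. The numbers $n_j$ count modes in open strips, and $J$ is finite. So Hurwitz's theorem gives $n_j(\Theta_q)\ge n_j(\Theta)$ for all $j\in J$ when $q$ is close to $p_*$. For small $\eta$, every $W_q$ in (18) is therefore admissible for $\Theta$. By convexity, so is $W=\sum_qc_qW_q$.

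By Lemma 3,
$$\Big\|\mathcal T_{\Theta W}g-\sum_qc_q\mathcal T_{\Theta_qW_q}g\Big\|_1\le50N^2\max_q\|\mathcal T_\Theta g-\mathcal T_{\Theta_q}g\|_1\to0 .$$
Lemma 6 and (18) now yield
$$\operatorname{dist}_{L_1}(g,\mathcal K_\Theta)\lesssim N\log^3\rho\,\big(\delta_r(h)+\|\xi\|_H\big)+\varepsilon\|\xi\|_1 .$$
Every element of $\mathcal K_\Theta$ is a model of order $r$. Add $\|\xi\|_1$ and fix $\kappa$, so that $\log\rho\lesssim\log N$. This proves the theorem. ∎

### D. Proof of Theorem 3 of Section III – Main Result

The first two inequalities are in Proposition 1. Models of finite order are dense in $L_1$, and both $e_r$ and $\delta_r$ are $1$-Lipschitz. So we may assume that $h$ has finite order.

Take $g$ from Proposition 3 and apply Theorem 2 with $N\lesssim r\,\ell(r)^2$. This gives
$$e_r(h)\lesssim\big(r\,\ell(r)^5+r\,\ell(r)^{11/2}\big)\,\delta_r(h)\lesssim r\,\ell(r)^6\,\delta_r(h).$$
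Corollary 1 follows from Proposition 1. ∎
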